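# A Bourgain-Type Theorem for Persistence Diagrams in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that dimension reduction preserves persistent homology are usually deduced from guarantees on pairwise distances. In a fixed target dimension, the distances of an $n$-point metric space may have to be distorted by a power of $n$. We show that its Vietoris–Rips persistence diagrams can be preserved exponentially better in all degrees below the target dimension.

We compare diagrams multiplicatively, up to a global scaling. For each fixed $k\ge1$ and every $n$-point metric space, we construct a cloud of exactly $n$ points in $\mathbb R^{k+1}$ with the same diagram in degree $0$ and with distortion $O(\log n)$ in degrees $1,\dots,k$. For fixed $m$, we prove that the optimal worst-case distortion in $\mathbb R^m$ and degrees at most $k$ is $\Theta(\log n)$ if $1\le k<m$, and $\Theta(n^{1/m})$ if $k\ge m$. For degrees $0$ and $1$, we also construct a map to the plane that preserves every single-linkage merge height within a constant factor. Its diagram distortion is $O(\sqrt{\log n})$ for Euclidean input, and at most a constant times the doubling dimension in general. The main tool is an inequality bounding the total size of the long bars by the length of a minimum spanning tree.

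## 1 Introduction

Data are routinely drawn in two or three dimensions, and the clusters and holes in the picture are read as features of the data. Persistence diagrams offer a way to test this reading: one compares the diagrams of the input with those of the picture. Since the size of a picture carries no information, the comparison should be invariant under scaling.

May, Krishnamoorthy, and Gambill [22] introduced the normalized bottleneck distance $d_N$ for this purpose. They bounded it for Johnson–Lindenstrauss (JL) projections, multidimensional scaling, and biLipschitz maps. Each of these bounds passes through the distortion of pairwise distances. That route gives little in the dimensions used for visualization, because some $n$-point metric spaces require biLipschitz distortion $\Omega(n)$ in the plane [21].

Additive accuracy is also out of reach there. The normalized diagram of $n$ equidistant points has $n-1$ finite bars of length $1$. For fixed $m$ and large $n$, any $n$ points of diameter $1$ in $\mathbb R^m$ include two within distance $1/2$. Hence $d_N=1/2$, its largest possible value, for every embedding. We therefore compare births and deaths by their ratios.

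This leads to two questions. How well can *any* method preserve persistence diagrams when it must output $n$ points in $\mathbb R^m$? And is this easier than preserving distances?

### 1.1 Our Contributions

Let $\operatorname{dist}_k(X,Y)$ be the multiplicative distortion between the diagrams of $X$ and $Y$ in degrees $0,\dots,k$ (Definition 1.1). Let $D_k(n,m)$ be the supremum, over $n$-point metric spaces $X$, of the infimum of $\operatorname{dist}_k(X,Y)$ over $n$-point sets $Y\subset\mathbb R^m$. We determine its order in every fixed dimension.

**Theorem 3.6.** *For fixed $m\ge1$, with constants depending only on $m$,*
$$
D_k(n,m)=\begin{cases}\Theta(\log n), & 1\le k<m,\\ \Theta(n^{1/m}), & m\le k\le\infty.\end{cases}
$$

The logarithmic upper bound is the main part (Theorem 3.4). It matches the distortion in Bourgain's embedding theorem while using only $k+1$ dimensions.

Agreement of diagrams does not say where individual data points go. In the plane we can also retain the hierarchical clustering. Write $u_X(x,y)$ for the scale at which $x$ and $y$ first lie in one connected component.

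**Theorem 3.1.** *Every finite metric space $X$ has an injective map $f:X\to\mathbb R^2$ such that*
$$
\tfrac1{15}\,u_X(x,y)\le u_{f(X)}(f(x),f(y))\le u_X(x,y)
\quad\text{and}\quad
\operatorname{dist}_1(X,f(X))\le C\sigma(X).
$$

Here $C$ is absolute and $\sigma(X)$ is the separation modulus (Definition 1.2). It is $O(\log n)$ always, and $O(\sqrt{\log n})$ for Euclidean data of any dimension. For data of bounded doubling dimension it is bounded, whatever the number of points or the range of scales.

Both theorems rest on a spanning tree inequality (Theorems 2.2 and 2.5). A $j$-sphere of radius $d$ and mesh $b$ can be built from a tree of length about $d^j/b^{j-1}$. The inequality says that, once all radii are divided by a multiple of $\log n$, the minimum spanning tree of $X$ is long enough to build a separate sphere for every long bar.

### 1.2 Related Work

Sheehy [27], Lotz [20], and Arya et al. [3] proved that JL projections [17] preserve persistent homology of Euclidean data. Their target dimensions are of order $\log n$ in the worst case. Bourgain's theorem [7], followed by a JL projection, gives diagram distortion $O(\log n)$ in dimension $O(\log n)$ for every metric space. Choudhary, Kerber, and Raghvendra [11] use such embeddings to approximate Rips filtrations. In fixed dimension $m$, Matoušek's lower bound $\Omega(n^{1/\lceil m/2\rceil})$ on biLipschitz distortion [21] limits all arguments of this kind.

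The closest result in fixed dimension that we know is TopoMap [12], which preserves degree-$0$ persistence exactly in the plane but gives no guarantee in positive degrees. Nelson and Luo [24] and Wagner, Solomon, and Bendich [28] optimize topological objectives numerically. Our results determine the worst-case optimum of one such objective.

The proofs adapt several known ideas:

- Lemma 2.1 follows the greedy construction of short cycle bases due to Rizzi [26].
- Edelsbrunner, Kahle, and Kanazawa [14] bound persistent Betti numbers by partitioning the points. Our partitions use Kleinberg–Tardos rounding [18] and the telescoping of ball sizes of Fakcharoenphol, Rao, and Talwar [16].
- Lemma 2.4 is modeled on separator arguments for Urysohn width [25] and on charging arguments for light spanners [6].
- McCabe [23] used graphs of large girth to prove lower bounds on the size of approximate filtrations. We use them to bound distortion from below.

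### 1.3 Notation and Definitions

Throughout, $(X,d_X)$ has $n\ge3$ points and $L=\ln n$. Homology is reduced, with coefficients in a fixed field. The *ratio* of a bar $[b,d)$ is $d/b$. A number is *dyadic* if it is an integer power of $2$. Constants $C,c>0$ are absolute unless subscripted.

| Notation | Meaning |
|---|---|
| $\mathrm{VR}(X,r)$ | the complex of subsets of diameter at most $r$ |
| $\mathrm{dgm}_j(X)$ | the bars of this filtration in degree $j$ |
| cluster at scale $r$ | the vertex set of a component of $\mathrm{VR}(X,r)$ |
| $B(x,r)$ | the closed ball in $X$ |
| $r$-net | a maximal subset with pairwise distances greater than $r$ |
| $T$ | a minimum spanning tree of $X$ |
| $W(t)$ | the total length of the edges of $T$ of length at most $t$ |
| $w(U)$ | the total length of the edges of $T$ inside a cluster $U$ |

We order the edges by length, breaking ties once and for all, and take $T$ to be Kruskal's tree. The degree-$0$ bars are the intervals $[0,\ell)$, where $\ell$ runs over the edge lengths of $T$. Each degree-$1$ bar $[b,d)$ has its own *creator edge* $e\notin T$, of length $b$. Its death $d$ is the least $r$ for which $e$ is the last edge of a $1$-boundary in $\mathrm{VR}(X,r)$ [13].

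**Definition 1.1.** The *diagram distortion* $\operatorname{dist}_k(X,Y)$ is the infimum of the $D\ge1$ with the following property. There are a scale $s>0$ and, for each $j\le k$, a partial matching of $\mathrm{dgm}_j(X)$ with $\mathrm{dgm}_j(Y)$ such that

1. matched bars $[b,d)$ and $[b',d')$ satisfy $b/D\le sb'\le b$ and $d/D\le sd'\le d$;
2. unmatched bars of either diagram have ratio at most $D$.

Thus $\frac12\ln\operatorname{dist}_k$ is the shift-invariant bottleneck distance [8] on the logarithmic scale, with one shift for all degrees. In particular, distortion is submultiplicative. By algebraic stability [10], it is at most the biLipschitz distortion of any bijection $X\to Y$. Finite distortion forces $|X|=|Y|$, since every degree-$0$ bar must be matched.

**Definition 1.2.** The *separation modulus* $\sigma(X)$ is the least $\sigma\ge1$ with the following property. For every $\Delta>0$, some random partition of $X$ into sets of diameter at most $\Delta$ separates each pair $x,y$ with probability at most $\sigma\,d_X(x,y)/\Delta$.

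We use three known bounds:

- $\sigma(X)\le C\log n$ for every $X$ [5];
- $\sigma(X)\le C\sqrt{\min(m,\log n)}$ for $X\subset\mathbb R^m$, by [9] and the JL lemma;
- $\sigma(X)\le C\operatorname{ddim}(X)$, where $\operatorname{ddim}$ is the doubling dimension [29].

## 2 Methods and Results

### 2.1 Loops and the Spanning Tree

For a graph $H$ with vertices in $X$, let $|H|$ be its total edge length.

**Lemma 2.1.** *The space $H_1(H)$ has a basis of cycles whose diameters in $X$ sum to at most $21\sigma(X)|H|$.*

*Proof.* Write $\sigma=\sigma(X)$, and assume that $H$ has a cycle. Repeatedly remove vertices of degree at most $1$. It suffices to find a cycle $c$ and a path $P\subset c$, possibly closed, whose interior vertices have degree $2$ and for which
$$\operatorname{diam}c\le21\sigma|P|.$$
Deleting $P$ then lowers $\dim H_1$ by one, and we conclude by induction.

If a component is a cycle, take $P=c$ to be that component. Otherwise suppress all vertices of degree $2$. This gives a multigraph of minimum degree at least $3$, whose edges we weight by the lengths of the paths they replace. Let $F$ be a minimum spanning forest of this multigraph, with $v$ edges. The number $N$ of other edges exceeds $v/2$.

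Suppose that the vertex set of every cycle of the multigraph has diameter greater than $20\sigma$ times the largest weight on that cycle. For dyadic $u$, let $F_u$ consist of the edges of $F$ of weight at most $u$. Add to $F_u$ the $N_u$ nonforest edges with weight in $(u/2,u]$. The resulting graph has cycle rank $N_u$, and all its cycles have diameter greater than $10\sigma u$. A partition into sets of diameter at most $10\sigma u$ must therefore cut at least $N_u$ of its edges. Taking expectations gives
$$N_u\le\frac1{10}\Big(N_u+\sum_{e\in F_u}\frac{\operatorname{weight}(e)}u\Big).$$
Summing over $u$ yields $9N\le2v$, a contradiction.

So some cycle violates the supposition. Let $P$ be the path represented by its heaviest edge. Restoring the suppressed vertices increases the diameter of the cycle by at most $|P|$. ∎

**Theorem 2.2.** *Let $U$ be a cluster at scale $t$. Let $\mathcal B$ consist of the degree-$1$ bars with creator edge in $U$, with $b\le t$, and with $d\ge42\sigma(X)b$. Then*
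$$\sum_{[b,d)\in\mathcal B}d\le42\,\sigma(X)\,w(U).$$

*Proof.* Let $H$ consist of the part of $T$ in $U$ and the creator edges of $\mathcal B$. Lemma 2.1 gives a basis $c_1,\dots,c_{|\mathcal B|}$ of $H_1(H)$.

Suppose that $a$ of these cycles have diameter at most $r$. They span an $a$-dimensional space of boundaries in $\mathrm{VR}(X,r)$. By Gaussian elimination, $a$ different edges occur as last edges of elements of this space. The last edge of a cycle is never in $T$, so at least $a$ bars of $\mathcal B$ die by time $r$. As this holds for every $r$,
$$\sum_{\mathcal B}d\le\sum_i\operatorname{diam}c_i\le21\sigma(X)\Big(w(U)+\sum_{\mathcal B}b\Big)\le21\sigma(X)\,w(U)+\frac12\sum_{\mathcal B}d.\qquad∎$$

### 2.2 Counting Bars in Higher Degrees

In higher degrees we must sum over birth scales and death scales without losing a logarithm in either sum. The next lemma handles deaths. Put
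$$g(x,R)=\ln\frac{2\,|B(x,4R)|}{|B(x,R/2)|}.$$

**Lemma 2.3.** *Let $j\ge1$ and $0<\rho\le R/(6L)$. Let $K$ be a subcomplex of $\mathrm{VR}(X,\rho)$, and let $S\subset X$. Suppose each $j$-simplex of $K$ lies in $B(x,\rho)$ for some $x\in S$. Then*
$$\operatorname{rank}\big(H_j(K)\to H_j(\mathrm{VR}(X,7R))\big)\le C_j\sum_{x\in S}\Big(\frac{\rho\,g(x,R)}R\Big)^j.$$

*Proof.* Set $\lambda=3L/R$ and define
$$a_{x,r}(y)=e^{-\lambda\max(d_X(x,y)-r,\,0)},\qquad Z(x,r)=\sum_ya_{x,r}(y),\qquad \nu_x(y)=\frac1R\int_R^{2R}\frac{a_{x,r}(y)}{Z(x,r)}\,dr.$$
Each $\nu_x$ is a probability vector, and $\nu_x(y)\le n^{-3}$ when $d_X(x,y)>3R$.

Draw independent uniform samples $(y_i,u_i)\in X\times[0,1]$. Let $\pi(x)=y_i$ for the first $i$ with $u_i\le\nu_x(y_i)$. Then $\pi(x)$ has law $\nu_x$, so with probability at least $1/2$ no point moves by more than $3R$. On that event, $\pi$ is contiguous to the inclusion $K\to\mathrm{VR}(X,7R)$, and the rank is at most the number of $j$-simplices of $\pi(K)$. Consequently,
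$$\operatorname{rank}\le2\sum_{x\in S}\mathbb E\binom{|\pi(B(x,\rho))|}{j+1}.\tag{1}$$

Fix $x$. Let $\nu^+$ and $\nu^-$ be the pointwise maximum and minimum of $\nu_{x'}$ over $x'\in B(x,\rho)$, with total masses $m^+\ge1$ and $m^-$. Only samples with $u_i\le\nu^+(y_i)$ can be assigned to points of this ball. Once a sample satisfies $u_i\le\nu^-(y_i)$, the whole ball has been assigned. Hence $|\pi(B(x,\rho))|$ is at most a geometric random variable with failure probability $p=1-m^-/m^+$. The expectation in (1) is thus at most $p^j/(1-p)^{j+1}$.

For $x'\in B(x,\rho)$ we have $a_{x,r-\rho}\le a_{x',r}\le a_{x,r+\rho}$. Put $q(r)=Z(x,r+\rho)/Z(x,r-\rho)$, which lies in $[1,e]$ because $2\lambda\rho\le1$. Then $m^+$ is at most the average of $q$ on $[R,2R]$, and $m^-$ is at least the average of $1/q$. Therefore $1-p\ge e^{-2}$. Since $q-1/q\le3\ln q$ on $[1,e]$,
$$p\le m^+-m^-\le\frac3R\int_R^{2R}\ln q(r)\,dr\le\frac{6\rho}R\ln\frac{Z(x,3R)}{Z(x,R/2)}\le\frac{6\rho}R\,g(x,R).$$
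The last step uses $Z(x,3R)\le2|B(x,4R)|$ and $Z(x,R/2)\ge|B(x,R/2)|$. Substitute these bounds into (1). ∎

We turn to births. At a given scale, simplices of dimension at least $2$ can be removed wherever $X$ is not much denser than a curve. The remaining places can be charged to the spanning tree, over all scales together.

**Lemma 2.4.** *There is an absolute constant $A$ with the following property. For each dyadic $h$, there are a set $S_h\subset X$ and a subcomplex $K_h\subset\mathrm{VR}(X,Ah)$ such that*

1. *the inclusion $\mathrm{VR}(X,h)\to\mathrm{VR}(X,Ah)$ factors through $K_h$ up to homotopy;*
2. *each simplex of $K_h$ of dimension at least $2$ has a vertex in $S_h$;*
3. *$\sum_{h\le t}h|S_h|\le W(t)$ for every dyadic $t$.*

*Proof.* Put $M=2^7$, $Q=2^{29}$, $A=5Q$, and $r=Qh$. Let $X_h$ be the union of the clusters at scale $h$ of diameter greater than $2r$. From any $y\in X_h$, a path in $T$ with edges of length at most $h$ leaves $B(y,r)$. Call this an *escape path*.

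Choose an $r$-net $N$ and a $4h$-net $F$ of $X_h$. Call $x\in N$ *thick* if $|F\cap B(x,10r)|>MQ$, and *thin* otherwise. Let $S_h$ be the set of thick points.

*Step 1: choosing radii.* For $x\in N$ and each integer $i\ge0$ with $(10i+5)h\le r/2$, an escape path from $x$ has a point whose distance from $x$ lies in $[10ih,(10i+1)h)$. The points of $F$ nearest to these points are distinct. Thus $|F\cap B(x,r/2)|\ge Q/40$. The balls $B(x,r/2)$, $x\in N$, are disjoint, so a thin point has at most $40M$ points of $N$ within distance $5r$.

We choose radii $r_x\in[r,2r]$ for the thin points, one at a time, so that the shells
$$\Sigma_x=\{y\in F:\ |d_X(x,y)-r_x|\le5h\}$$
are pairwise disjoint and have at most $22M$ points each. The candidate radii $r+11ih$, for $0\le i\le Q/11$, give disjoint shells inside $B(x,10r)$. More than $Q/22$ of them have at most $22M$ points. An earlier shell can meet a candidate only if its center is within $5r$ of $x$. Earlier shells therefore exclude at most $40M\cdot22M<Q/22$ candidates, and a choice remains. For thick $x$, put $r_x=r$.

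*Step 2: the complex.* Order $N$, and map $y\in X_h$ to the first $x\in N$ with $y\in B(x,r_x)$. Map each cluster outside $X_h$ to one of its points. Let $K_h$ be the image of $\mathrm{VR}(X,h)$. Points move by at most $2r$, so this map is contiguous to the inclusion into $\mathrm{VR}(X,5r)$. This proves property 1.

Say that a ball *cuts* a simplex if it contains some but not all of its vertices. If $x$ is thin and $B(x,r_x)$ cuts a simplex of $\mathrm{VR}(X,h)$, then every point of $F$ within $4h$ of that simplex lies in $\Sigma_x$. Hence at most one thin ball cuts a given simplex. A simplex with three or more images is cut by the balls of its first two images. One of these images is therefore thick, which proves property 2.

*Step 3: summing over scales.* Fix $t$, and let $E$ be the set of edges of $T$ of length at most $t$. A *$\delta$-cover* is a family of subsets of $X$ such that each edge of $E$ lies in a member, and each member has diameter at most $\delta$ or is an edge of $E$. Let $\Phi(\delta)$ be the least sum of diameters of a $\delta$-cover. Then $\Phi$ is nonincreasing and $0\le\Phi\le W(t)$.

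For $h\le t$, take an optimal $h$-cover, and call its members of diameter at most $h$ *small*. We use the following observation.

$(*)$ If $y\in X_h$ and $0<u\le r$, the small members meeting $B(y,u)$ have total diameter at least $u$.

Indeed, these members contain the edges of an escape path up to its first exit from the ball. The intervals spanned by the values of $d_X(y,\cdot)$ on them therefore cover $[0,u]$.

Let $S'$ be a $30r$-net of $S_h$. Delete the small members meeting $\bigcup_{z\in S'}B(z,31r)$, and let $\Lambda$ be their total diameter. Insert the balls $B(z,32r)$ for $z\in S'$. The result is a $64r$-cover.

Apply $(*)$ first to the balls $B(x,r/4)$ with $x\in S_h$. Then apply it to the balls $B(y,h)$ with $y\in F\cap B(z,10r)$ and $z\in S'$. In each family the balls are more than $h$ apart, so no small member is counted twice. We obtain
$$\Lambda\ge r|S_h|/4\qquad\text{and}\qquad\Lambda\ge MQh|S'|=128r|S'|.$$
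The inserted balls thus cost at most $\Lambda/2$, and
$$\Phi(h)-\Phi(64Qh)\ge\Lambda/2\ge Qh|S_h|/8.$$
Since $64Q=2^{35}$, the left sides sum over dyadic $h\le t$ to at most $35W(t)$. Property 3 follows. ∎

### 2.3 The Spanning Tree Inequality

**Theorem 2.5.** *For each $j\ge1$ there is $C_j$ such that, for every $n$-point metric space $X$ and every dyadic $t$,*
$$\sum_{\substack{[b,d)\in\mathrm{dgm}_j(X)\\ b\le t,\ \ d\ge C_jLb}}\frac{d^j}{b^{j-1}}\le C_jL^j\,W(t).$$

*Proof.* For $j=1$, sum Theorem 2.2 over the clusters at scale $t$ and use $\sigma(X)\le CL$.

For $j\ge2$, consider the bars with $d\ge192ALb$. Group them by the dyadic numbers $h,R$ with $h/2<b\le h$ and $8R<d\le16R$. For a nonempty group we have $Ah\le R/(6L)$. We also have $R\le nh$, because clusters at scale $h$ have diameter at most $nh$.

Each bar of the group contains $[h,7R]$. Lemma 2.4, and Lemma 2.3 with $\rho=Ah$, bound the size of the group by $C_j'\sum_{x\in S_h}(h\,g(x,R)/R)^j$. Its contribution to the sum is therefore at most
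$$C_j''\,h\sum_{x\in S_h}g(x,R)^j.$$
As $R$ runs over the dyadic numbers in $[h,nh]$, the logarithms of the ball sizes telescope:
$$\sum_Rg(x,R)\le(1+\log_2n)\ln2+3L\le5L.$$
Hence $\sum_Rg(x,R)^j\le(5L)^j$. Now sum over $h\le t$ using property 3 of Lemma 2.4. ∎

## 3 Applications in Dimension Reduction

### 3.1 Planar Maps that Preserve Clusters and Loops

**Theorem 3.1.** *Every finite metric space $X$ has an injective map $f:X\to\mathbb R^2$ such that $\operatorname{dist}_1(X,f(X))\le C\sigma(X)$ and, for all $x,y\in X$,*
$$\tfrac1{15}u_X(x,y)\le u_{f(X)}(f(x),f(y))\le u_X(x,y).$$

We lay $X$ out on a string and pinch one loop into the string for each long bar.

*Proof.* Order $X$ so that every cluster is consecutive. Place the points on a line in this order, with gap $u_X(x,y)$ between neighbors $x,y$. A cluster $U$ then spans an interval of length $w(U)$. For any two points, $u_X(x,y)$ is the largest gap between them.

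Put $D_0=42\cdot1500\,\sigma(X)$. Call a degree-$1$ bar *long* if $d\ge D_0b$. Its *size* is $s=d/D_0$, so $s\ge b$.

*Step 1: construction.* We maintain a metric graph drawn in the plane with its lengths preserved. It contains a straight path, the *spine*, which initially is the whole line segment. Some intervals of the spine, with disjoint interiors, are called *chords*. Each chord carries a subgraph, its *bead*, which contains the chord and meets the rest of the graph only at the chord's endpoints.

Process the long bars in order of increasing birth. For a bar $[b,d)$ of size $s$, consider the polygonal path through
$$(-100s,0),\quad(0,0),\quad(-s,s),\quad(b+s,s),\quad(b,0),\quad(b+100s,0).$$
Its length is at most $206s$. Its three middle sides, called the *arc*, have total length at most $6s$.

Let $U$ be the cluster at scale $b$ containing the creator edge. Choose a window on the spine, between the first and last points of $U$, whose length equals that of the polygonal path. Require that none of the six points corresponding to the vertices of the path lies in the interior of a chord.

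Bend the window into this path, carrying its beads rigidly and keeping the rest of the spine on the horizontal axis. Add a segment of length $b$, the *neck*, from $(0,0)$ to $(b,0)$. The new spine passes through the neck. The bent window, its neck, and the beads it carries form a new bead, whose chord has length at most $201s$.

To see that a window exists, let $\Sigma$ be the total size of the bars in $U$ processed so far, including the present one. Theorem 2.2 gives $\Sigma\le w(U)/1500$. Every earlier window lies inside the span of $U$ or is disjoint from it. The part of the spine spanned by $U$ thus has length at least $w(U)-6\Sigma$, and its chords have total length at most $201\Sigma$. The admissible positions have measure at least
$$w(U)-(6+206+6\cdot201)\Sigma>0.$$

Let $G$ be the final graph, $d_G$ its path metric, and $f$ the restriction of the drawing to $X$.

*Step 2: the drawing is $15$-biLipschitz.* Identify points with their drawn positions. Clearly $|z-z'|\le d_G(z,z')$. We prove two assertions inductively for a bead with chord $J$:

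- each of its points $z$ has a foot $z^*\in J$ with $d_G(z,z^*)\le\frac1{14}\operatorname{dist}(z^*,\partial J)$;
- any two of its points satisfy $d_G(z,z')\le15|z-z'|$.

Let $\Theta$ be the polygonal path together with its neck. Its path metric $d_\Theta$ is at most $7$ times the Euclidean metric. Indeed, a point of the arc at height $y$ reaches the axis within length $3y$. Adjacent sides of the arc meet at $45^\circ$. For points on the two slanted sides, the path through the neck is at most $\sqrt2$ times their distance.

Take $z,z'$ in the new bead that are not in a common old bead. Let $z^*,z'^*\in\Theta$ be their old feet, where a point in no old bead is its own foot. A path in $\Theta$ between the feet must reach an endpoint of each chord involved. Hence
$$d_G(z,z^*)+d_G(z',z'^*)\le\tfrac1{14}\,d_\Theta(z^*,z'^*).$$
It follows that $d_G(z,z')\le\frac{15}{14}d_\Theta(z^*,z'^*)$ and $|z-z'|\ge(\frac17-\frac1{14})d_\Theta(z^*,z'^*)$. This proves the second assertion.

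For the first, points carried by the two horizontal legs keep their feet. Every other point is within $4s\le100s/14$ of the neck, and takes its foot there. The same argument, with the final spine in place of $\Theta$, gives $d_G(z,z')\le15|z-z'|$ on all of $G$.

*Step 3: degree $0$.* Neighbors $x,y$ on the original line satisfy $d_G(x,y)\le u_X(x,y)$. Conversely, a path between opposite sides of a gap of length $\ell$ either traverses the gap or uses a neck that bypasses part of it. That neck has length at least $\ell$, since the gap lies in the span of the neck's cluster. Hence $d_G\ge u_X$ on $X$.

So $(X,d_G)$ and $(X,d_X)$ have the same clusters at every scale. Step 2 now gives the stated bounds on merge heights.

*Step 4: degree $1$.* For a long bar $\beta=[b,d)$ of size $s$, let $c_\beta$ be the cycle formed by its arc and its neck. Its length $|c_\beta|$ lies in $[4s,7s]$. Let $G_r$ consist of $X$ and all gaps and necks of length at most $r$. The gaps form a forest, and $c_\beta$ uses only its own neck, earlier necks, and gaps of length at most $b$. The cycles $c_\beta$ with $b\le r$ are therefore a basis of $H_1(G_r)$.

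A closed walk in $G$ with nonzero coefficient on $c_\beta$ has length at least $|c_\beta|$. To see this, note that the rest of $G$ splits into parts, each attached to $c_\beta$ only at the ends of one neck on $c_\beta$. Project each part to that neck by the nearest-point map of the plane. This retracts $G$ onto $c_\beta$ without increasing lengths, and kills all the other basis cycles.

Consider the persistence module
$$M_r=H_1(G_r)\big/\big\langle c_\beta:\ |c_\beta|\le r\big\rangle,$$
whose bars are the intervals $[b,|c_\beta|)$. Let $V_r=H_1(\mathrm{VR}((X,d_G),r))$.

A shortest path of length at most $r$ between points of $X$ lies in $G_r$. Indeed, a gap that it only partly traverses contains an end of a neck that it uses, and is no longer than that neck. Replacing edges by shortest paths thus defines a map $V_r\to M_{3r}$, since triangles become closed walks of length at most $3r$.

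Conversely, move each end of a neck to the nearest end of its gap. This moves vertices of $G_r$ by at most $r/2$, and sends each cycle of length at most $r$ into a set of diameter at most $2r$. It therefore defines a map $M_r\to V_{2r}$.

The composite $V_r\to V_{6r}$ replaces each edge by a path with the same ends and diameter at most $2r$. The composite $M_r\to M_{6r}$ changes a cycle by closed walks of length at most $4r$. Both composites are thus the structure maps, and the two modules are interleaved within a constant factor.

Since $|c_\beta|$ is within a constant factor of $d/D_0$, stability and Steps 2 and 3 give $\operatorname{dist}_1(X,f(X))\le CD_0$. ∎

The loop drawn for a bar uses only points of the cluster in which that bar was born. The bounds following Definition 1.2 give the Euclidean and doubling estimates stated in the introduction.

### 3.2 All Degrees Below the Target Dimension

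Call a finite set $G\subset\mathbb R^m$ a *block* if it has a least and a greatest point in the coordinatewise order. To *chain* blocks, translate them so that the greatest point of each is the least point of the next, and take their union.

**Lemma 3.2.** *In either the $\ell_\infty$ or the Euclidean metric, the diagram of a chain in each degree is the disjoint union of the diagrams of its blocks.*

*Proof.* The argument is a variant of that for metric wedges [2]. It suffices to treat two blocks $G,G'$ sharing a point $c$. For $y\in G$ and $y'\in G'$,
$$\|y-y'\|\ge\max(\|y-c\|,\|y'-c\|).$$
So $c$ can be added to any simplex that meets both $G\setminus\{c\}$ and $G'\setminus\{c\}$. Coning with $c$ contracts the chain complex of $\mathrm{VR}(G\cup G',r)$ relative to $\mathrm{VR}(G,r)\vee\mathrm{VR}(G',r)$. The inclusion of this wedge is therefore a homology isomorphism for every $r$. ∎

**Lemma 3.3.** *Let $j\ge1$ and $q\ge12$ be integers. Suppose we have a supply of lengths in $(0,h]$ with sum at least $A_jq^jh$, where $A_j$ depends only on $j$. Using lengths of sum at most $A_jq^jh$, one can build a block $G\subset\mathbb R^{j+1}$ with the following properties.*

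1. *In both metrics, its degree-$0$ deaths are exactly the lengths used.*
2. *In the $\ell_\infty$ metric, it has a degree-$j$ bar $[b',d')$ with $h<b'\le6h$ and $|d'-2qh|\le6h$. All other bars of positive degree have ratio at most $13$.*

*Proof.* Let $P$ be the boundary of the cube $[0,2qh]^{j+1}$. Take a spanning tree of the graph formed by the edges of the grid $(2h\mathbb Z)^{j+1}$ that lie in $P$. At the greatest corner, attach a grid path that increases each coordinate once. At the least corner, attach one that decreases each coordinate once. The resulting model tree has $O_j(q^j)$ edges.

Starting from a root, realize each model edge by laying unused lengths end to end in the direction of that edge. Stop as soon as the moving coordinate enters $[a,a+h)$, where $a$ is its value at the target model vertex. This interval cannot be skipped, since each length is at most $h$. Every model vertex is then displaced by a vector in $[0,h)^{j+1}$, and each edge uses less than $3h$ of the supply.

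Let $G$ consist of the endpoints of all the lengths laid. The ends of the two attached paths make $G$ a block.

Disjoint model edges are at $\ell_\infty$ distance at least $2h$, so their realizations are more than $h$ apart. Adjacent edges are perpendicular or point in opposite directions. In either metric, the distance between two points of $G$ is therefore at least the largest single length on the tree path joining them. This proves property 1.

Now use the $\ell_\infty$ metric. Points at distance $r\le h$ have tree distance at most $2r$. Rips complexes of finite subsets of a metric tree have no homology in positive degrees: the neighbors of a point farthest from the root form a simplex, so points can be removed one at a time. Hence positive-degree bars of $G$ born by time $h$ have ratio at most $2$.

Finally, $\mathrm{VR}(G,r)$ is the nerve of the cubes of radius $r/2$ centered on $G$. The $r/2$-neighborhoods of $P$ have the single bar $[0,2qh)$, in degree $j$. The Hausdorff distance between $G$ and $P$ is at most $3h$. By the nerve and stability theorems [13], $G$ has a degree-$j$ bar with endpoints within $6h$ of $0$ and $2qh$, and all its other bars have length at most $12h$.

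The distinguished bar has ratio at least $3$, so it is born after $h$. Every other bar born after $h$ has ratio at most $13$. ∎

**Theorem 3.4.** *For every $k\ge1$ and every $n$-point metric space $X$, there is an $n$-point set $Y$ in Euclidean $\mathbb R^{k+1}$ with*
$$\mathrm{dgm}_0(Y)=\mathrm{dgm}_0(X)\qquad\text{and}\qquad\operatorname{dist}_k(X,Y)\le C_k\log n.$$

*Proof.* Put $D_0=C_k'L$, with $C_k'$ sufficiently large. Call a bar in degree $1\le j\le k$ *long* if $d\ge24D_0b$. For such a bar, let $h$ be dyadic with $b\le h<2b$, and let $q=\lfloor d/(D_0h)\rfloor\ge12$.

Our supply is the multiset of the $n-1$ edge lengths of $T$. In order of increasing $h$, build the block of Lemma 3.3 for each long bar, from unused lengths at most $h$. By Theorem 2.5, the bars with $h\le t$, for dyadic $t$, require in total at most
$$\sum A_jq^jh\le\sum_{j=1}^k\frac{A_j}{D_0^{\,j}}\sum_{\substack{\text{long, degree }j\\ b\le t}}\frac{d^j}{b^{j-1}}\le\sum_{j=1}^k\frac{A_jC_j}{(C_k')^j}\,W(t)\le W(t).$$
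So the supply never runs out.

Turn each remaining length into an axis-parallel block of two points. Chain all the blocks in $\mathbb R^{k+1}$ to obtain $Y$. Every length is used exactly once, so $|Y|=n$. Lemmas 3.2 and 3.3 give $\mathrm{dgm}_0(Y)=\mathrm{dgm}_0(X)$.

In the $\ell_\infty$ metric, each long bar $[b,d)$ has its own partner $[b',d')$ in $Y$, with
$$b<b'<12b,\qquad d/D_0\le d'\le3d/D_0.$$
The other positive-degree bars of $Y$ have ratio at most $13$, and those of $X$ have ratio less than $24D_0$. Taking $s=1/12$ in Definition 1.1 gives distortion at most $24D_0$. Passing to the Euclidean metric costs a further factor of at most $\sqrt{k+1}$. ∎

### 3.3 Optimality

**Theorem 3.5.** *For every large $n$, there is an $n$-point metric space $X$ such that, for all $m$ and all finite $Y\subset\mathbb R^m$,*
$$\operatorname{dist}_1(X,Y)\ge\frac{c\log n}{\sqrt{\min(m,\log n)}}.$$

*Proof.* For every large even $n'$, there is a $3$-regular graph on $n'$ vertices with girth at least $c\log n'$ [15]. Adding bridges and at most one leaf gives a connected graph on $n$ vertices with girth $\gamma\ge c'\log n$ and cycle rank $N\ge n/2$. Let $X$ be its vertex set with the path metric.

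The inclusion $\mathrm{VR}(X,1)\to\mathrm{VR}(X,i)$ is a homotopy equivalence for integers $1\le i\le(\gamma-1)/3$ [1, Proposition 2.2]. So $X$ has $N$ degree-$1$ bars with birth $1$ and death at least $\gamma/3$.

Suppose $\operatorname{dist}_1(X,Y)<D$, and put $\Delta=\gamma/(6D)$. If $\Delta<1$, then $D>\gamma/6$ and we are done. Otherwise all $N$ bars are matched. After rescaling $Y$, the map
$$H_1(\mathrm{VR}(Y,1))\to H_1(\mathrm{VR}(Y,\Delta))$$
has rank at least $N$. Choose a spanning forest of $\mathrm{VR}(Y,1)$ and $N$ further edges whose fundamental cycles have independent images. Since $|Y|=n$, this graph has at most $3N$ edges. None of its cycles has diameter at most $\Delta$.

Every partition into sets of diameter at most $\Delta$ therefore cuts at least $N$ of its edges. Taking expectations gives $N\le3N\sigma(Y)/\Delta$. Thus $D\ge\gamma/(18\sigma(Y))$, and the bound on $\sigma(Y)$ completes the proof. ∎

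**Theorem 3.6.** *For fixed $m\ge1$, we have $D_k(n,m)=\Theta_m(\log n)$ if $1\le k<m$, and $D_k(n,m)=\Theta_m(n^{1/m})$ if $m\le k\le\infty$.*

*Proof.* The first case follows from Theorems 3.4 and 3.5. Let $k\ge m$.

For $Y\subset\mathbb R^m$, the inclusion $\mathrm{VR}(Y,r)\to\mathrm{VR}(Y,2r)$ factors through the nerve of the Euclidean balls of radius $r$. That nerve has no homology in degrees $m$ and above. All bars of $Y$ in those degrees thus have ratio at most $2$.

For the lower bound, apply Lemma 3.3 with $j=m$, unit lengths, $h=1$, and $q=\lfloor c_mn^{1/m}\rfloor$. Chain two-point blocks to it until there are $n$ points. In the $\ell_\infty$ metric, this space has a degree-$m$ bar of ratio at least $q/4$. Any $Y\subset\mathbb R^m$ therefore incurs distortion at least $q/8$.

For the upper bound we use two known results.

- The lifespan of a degree-$j$ Rips class born at $b$ is at most the Urysohn width $\mathrm{UW}_{j-1}$ of the closed $b$-neighborhood of $X$ in its tight span [4, Corollary 3.17].
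- A compact metric space covered by balls of radii $r_i$ has $\mathrm{UW}_{m-1}\le C_m(\sum_ir_i^m)^{1/m}$ [19].

The neighborhood is covered by $n$ balls of radius $b$, and widths are nonincreasing in their index. So all bars of $X$ in degrees $j\ge m$ have ratio at most $1+C_mn^{1/m}$.

Leave these bars unmatched, and take $Y$ from Theorem 3.4 for degrees up to $m-1$. If $m=1$, place the edge lengths of $T$ end to end on a line instead. The distortion is $O_m(\log n+n^{1/m})$. ∎

## 4 Discussion

In a fixed dimension, preserving persistence diagrams is much easier than preserving distances, as long as the degree is smaller than the dimension. In the plane, the worst-case cost falls from order $n$ for distances to order $\log n$ for clusters and loops. Both constructions are explicit and use only the persistence pairing and the minimum spanning tree. Random partitions appear only in the analysis. The constants are large and have not been optimized.

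In positive degrees, the guarantees concern diagrams. They do not assert that the embedding carries a given cycle to the cycle representing its matched bar. The higher-dimensional construction also retains only the degree-$0$ diagram, whereas the planar one retains the labeled clustering. It would be useful to know whether Theorem 3.1 extends to higher degrees.

Two quantitative questions remain open. For Euclidean input, we do not know whether the planar bound $O(\sqrt{\log n})$ is sharp. For arbitrary input and unrestricted target dimension, our results place the optimal distortion in degrees $0$ and $1$ between $c\sqrt{\log n}$ and $C\log n$. Progress on either question seems to require knowing how many long loops $n$ points in Hilbert space can support.
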